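# WHICH BELLMAN OPERATORS HAVE A BELLMAN DUAL?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual stochastic dual dynamic programming (SDDP) rests on the fact that the Fenchel dual of a linear Bellman operator is again a linear Bellman operator. We study the converse. If an operator and its dual both come from Markov decision processes, is it a linear stochastic program in disguise? We consider monotone operators that commute with constants and act on convex 1-Lipschitz functions on boxes. We show that the uniform distance from such an operator to the linear Bellman operators is exactly half its largest violation of a self-dual family of Jensen-type inequalities. When the next state is scalar, we deduce that an operator and its dual are both Bellman operators if and only if it is a uniform limit of linear ones. In every higher dimension this fails, and inequalities with a bounded number of terms never suffice. The Bellman operators with a Bellman dual then form a strictly larger class. We characterize this class by a coupling condition and show that dual SDDP still yields converging exact upper bounds on it.

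**Key words.** stochastic programming, dynamic programming, SDDP, Fenchel conjugacy, decision-dependent uncertainty, convex order

**AMS subject classifications.** 90C15, 90C39, 49N15, 60E15

## 1. Introduction

In this paper, we ask which Markov decision processes admit a dual dynamic programming equation. We keep the state variable fixed, and we identify two one-step models when they transform convex cost-to-go functions in the same way, whatever their controls and noises.

### 1.1. Bellman operators and their duals

Let $\mathbb X_n=[-1,1]^n$, and let $\Gamma_n$ be the set of convex functions on $\mathbb X_n$ that are 1-Lipschitz for $\|\cdot\|_1$. For $R\in\Gamma_n$, set
$$R^\star(\lambda)=\max_{y\in\mathbb X_n}\ \langle\lambda,y\rangle-R(y),\qquad \lambda\in\mathbb X_n .$$
At every point, $R$ has a subgradient in $\mathbb X_n$. Hence conjugacy is an order-reversing involution of $\Gamma_n$.

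An *operator* is a nondecreasing map $\mathcal B:\Gamma_n\to\Gamma_m$ such that $\mathcal B(R+c)=\mathcal B(R)+c$ for all constants $c$. It is therefore nonexpansive for the uniform norm. Here $n\ge1$ is the dimension of the next state and $m\ge0$ that of the current state, with $\Gamma_0=\mathbb R$. The *dual* of $\mathcal B$ is the operator
$$\mathcal B^\ddagger(Q)=\big[\mathcal B(Q^\star)\big]^\star .$$
If $V_t=\mathcal B_t(V_{t+1})$, then the conjugates $F_t=V_t^\star$ satisfy $F_t=\mathcal B_t^\ddagger(F_{t+1})$.

**Definition 1.1.** *An operator is a* Bellman operator *if it can be written as*
$$\mathcal B(R)(x)=\inf_{u\in U(x)}\ c(x,u)+\int R(y)\,P(dy\,|\,x,u), \tag{1.1}$$
*with arbitrary action sets, real costs, and transition laws on $\mathbb X_n$. It is a* convex Bellman operator *if it can be written as*
$$\mathcal B(R)(x)=\inf_{Y}\ H(x,Y)+\mathbb E\big[R(Y)\big], \tag{1.2}$$
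*where $Y$ ranges over the $\mathbb X_n$-valued random variables on a fixed probability space, and $H$ is jointly convex with values in $\mathbb R\cup\{+\infty\}$. It is a* linear Bellman operator *(LBO) if moreover the probability space is finite and $H$ is polyhedral. We denote these three classes by $\mathfrak M\supset\mathfrak C\supset\mathfrak L$.*

In (1.1), decisions may act on the probabilities in any way, as long as $\Gamma_n$ is mapped into $\Gamma_m$. In (1.2), the noise is exogenous and the problem is a convex stochastic program.

### 1.2. Dual dynamic programming and its scope

Leclère, Carpentier, Chancelier, Lenoir, and Pacaud [14] introduced LBOs and proved that, under compactness and recourse assumptions, the dual of an LBO is an LBO. Running SDDP on the dual recursion then gives exact upper bounds. Their definition takes the form (1.2) once the control is minimized out. Their model has box constraints and Lipschitz value functions, so it fits subsection 1.1 after rescaling and Lipschitz regularization. Dual recursions were also obtained for more general linear problems [11] and, with an additional state variable, for risk-averse problems [6]. Chancelier and De Lara [3] give a Bellman-like relation for conjugate value functions, with sufficient conditions for equality.

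All these works start from a model and compute its dual. They leave open how much of the structure is needed. Preservation of convexity is not enough (Example 3.4). The issue matters when transition laws depend on decisions. In that case one may use convex relaxations [17] or seek a change of variables that makes the noise exogenous [1, 4]. Feng and Shanthikumar [8] obtain concave inventory problems from a coupling condition called stochastic linearity in midpoint. To our knowledge, no necessary and sufficient condition for a representation (1.2) has been given.

Two results outside stochastic programming are close to ours. First, on the space of all continuous functions, operators of the form (1.1) are essentially the concave ones; see Ghoussoub [10, Theorem 2.2]. Second, Borell [2] proved the Prékopa–Leindler inequality through a formula of type (1.2) for the Gaussian functional $-\log\int e^{-R}d\gamma$. Cordero-Erausquin and Maurey [5] derived from that formula inequalities with several functions on each side; see also [15]. Our inequalities have the same form, and their necessity follows from the same argument. Our contribution concerns their sufficiency.

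### 1.3. Contents of the paper

In section 2, we attach to each operator a number $\delta(\mathcal B)$, its largest violation of these inequalities. In section 3, we prove that its distance to the LBOs is
$$d(\mathcal B,\mathfrak L)=\delta(\mathcal B)/2,$$
and that $\mathfrak C$ is the closure of $\mathfrak L$. In section 4, we characterize the Bellman operators with a Bellman dual and extend dual SDDP to them. For $n=1$, we prove that
$$d(\mathcal B,\mathfrak L)\le d(\mathcal B,\mathfrak M)+d(\mathcal B^\ddagger,\mathfrak M),$$
which is a quantitative converse to the duality theorem of [14]. In section 5, we show that the converse fails for all $n\ge2$ and all $m$. When $m$ is allowed to be large, the right-hand side can vanish while the left-hand side has the largest possible order, namely $n$.

### 1.4. Notation

- $d(\mathcal B,\mathcal B')=\sup_{R\in\Gamma_n}\|\mathcal B(R)-\mathcal B'(R)\|_\infty$.
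- $|\cdot|$ and $\operatorname{dist}$ are Euclidean. A function that is 1-Lipschitz for $|\cdot|$ is 1-Lipschitz for $\|\cdot\|_1$.
- For a finitely supported probability vector $\theta$ and a family $(y_i)$, we write $y_\theta=\sum_i\theta_iy_i$.
- Operators and conjugacy act termwise on families of functions.

## 2. Defects of an operator

This section introduces the inequalities used throughout the paper.

A *pattern* is a probability distribution $p=(p_{ij})$ on a finite product $I\times J$, with positive marginals $(v_i)$ and $(w_j)$. We write $\theta^j=(p_{ij}/w_j)_{i\in I}$, so that $\sum_jw_j\theta^j=v$.

**Definition 2.1.** *The* gap *of two families $R=(R_j)_{j\in J}$ and $S=(S_i)_{i\in I}$ in $\Gamma_n$ is*
$$\Delta_p(R,S)=\max_{y\in\mathbb X_n^I}\ \sum_jw_jR_j(y_{\theta^j})-\sum_iv_iS_i(y_i). \tag{2.1}$$
*For $a,b\in\{1,2,\dots,\infty\}$, the* defect *of order $(a,b)$ of an operator $\mathcal B$ is*
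$$\delta_{a,b}(\mathcal B)=\sup\big\{\Delta_p(\mathcal BR,\mathcal BS)-\Delta_p(R,S)\big\},$$
*the supremum being over all patterns with $|I|\le a$, $|J|\le b$, and all families $R,S$. We set $\delta=\delta_{\infty,\infty}$.*

When all the functions are equal, $\Delta_p\le0$ is the conditional Jensen inequality. The condition $\delta(\mathcal B)=0$ says that every inequality $\Delta_p(R,S)\le0$ remains true after applying $\mathcal B$. For $R\mapsto-\log\int e^{-R}$, order $(1,2)$ is Hölder's inequality and order $(2,1)$ is the Prékopa–Leindler inequality, as observed in [5].

The following lemma is proved in Appendix A.

**Lemma 2.2.** *Let $\mathcal B,\mathcal B':\Gamma_n\to\Gamma_m$ be operators.*

1. *We have $0\le\delta_{a,b}(\mathcal B)\le\delta_{a,b}(\mathcal B')+2d(\mathcal B,\mathcal B')$.*
2. *We have $\Delta_p(R,S)=\Delta_{p^\top}(S^\star,R^\star)$, and hence $\delta_{a,b}(\mathcal B^\ddagger)=\delta_{b,a}(\mathcal B)$.*
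3. *If $\mathcal B\in\mathfrak C$, then $\delta(\mathcal B)=0$.*

*Remark 2.3.* The operator $R\mapsto\mathcal B(0)+R(0)$ belongs to $\mathfrak C$ and lies within distance $n$ of $\mathcal B$. Thus $\delta(\mathcal B)\le2n$ for every operator.

## 3. Distance to the linear Bellman operators

We now prove the converse of item 3 of Lemma 2.2. The main step constructs, from the operator alone, one probability space on which the decisions taken in different situations can be averaged.

### 3.1. Construction of an exogenous noise

**Lemma 3.1.** *Let $\mathcal B$ be an operator, and let $(x_i,S_i)_{i\in I}$ be a finite or countable family in $\mathbb X_m\times\Gamma_n$. There exist $\mathbb X_n$-valued random variables $(Y_i)_{i\in I}$ on a common probability space such that, with $c_i=\mathcal B(S_i)(x_i)-\mathbb E[S_i(Y_i)]$,*
$$\mathcal B(R)(x_\theta)\le c_\theta+\mathbb E\big[R(Y_\theta)\big]+\delta_{|I|,\infty}(\mathcal B) \tag{3.1}$$
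*for all $R\in\Gamma_n$ and all finitely supported probability vectors $\theta$ on $I$.*

*Proof.* Write $\delta'=\delta_{|I|,\infty}(\mathcal B)$. On the compact metrizable space $\mathbb X_n^I$, consider the continuous functions
$$f_{\theta,R}(y)=R(y_\theta)-\sum_i\theta_iS_i(y_i)-\mathcal B(R)(x_\theta)+\sum_i\theta_i\mathcal B(S_i)(x_i)+\delta'.$$
Take a finite convex combination $f=\sum_jw_jf_{\theta^j,R_j}$ with positive weights. After the unused indices $i$ are discarded, $p_{ij}=w_j\theta^j_i$ is a pattern, and
$$\max f\ \ge\ \Delta_p(R,S)-\Delta_p(\mathcal BR,\mathcal BS)+\delta'\ \ge\ 0 .$$
The convex hull of the $f_{\theta,R}$ is therefore disjoint from the open convex cone of strictly negative continuous functions. By the Hahn–Banach theorem, some nonzero continuous linear form is nonpositive on this cone and nonnegative on every $f_{\theta,R}$. By the Riesz theorem, it is a positive multiple of a probability measure on $\mathbb X_n^I$. Let $Y_i$ be the coordinate maps under this measure. Then $\mathbb E[f_{\theta,R}(Y)]\ge0$, which is (3.1). ∎

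### 3.2. The distance formula

**Theorem 3.2.** *Every operator $\mathcal B:\Gamma_n\to\Gamma_m$ satisfies*
$$d(\mathcal B,\mathfrak L)=\tfrac12\,\delta(\mathcal B).$$
*Moreover, the following are equivalent:* (i) *$\mathcal B$ is a uniform limit of LBOs;* (ii) *$\delta(\mathcal B)=0$;* (iii) *$\mathcal B\in\mathfrak C$.*

*Proof.* Lemma 2.2 gives $\delta(\mathcal B)\le2d(\mathcal B,\mathfrak L)$.

For the reverse inequality, fix $\varepsilon>0$. The set $\Gamma_n^0=\{R\in\Gamma_n: R(0)=0\}$ is compact by the Arzelà–Ascoli theorem. Choose finitely many pairs $(x_i,S_i)$ such that every $(x,R)\in\mathbb X_m\times\Gamma_n^0$ satisfies
$$\|x-x_i\|_1\le\varepsilon\quad\text{and}\quad\|R-S_i\|_\infty\le\varepsilon \tag{3.2}$$
for some $i$. Let $Y_i$ and $c_i$ be given by Lemma 3.1. Round each $Y_i$ to a random variable $Y_i'$ taking finitely many values in $\mathbb X_n$, with $\|Y_i-Y_i'\|_1\le\varepsilon$. Define
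$$\mathcal B'(R)(x)=\min_\theta\ c_\theta+\|x-x_\theta\|_1+\mathbb E\big[R(Y'_\theta)\big]. \tag{3.3}$$
This function of $x$ is convex and 1-Lipschitz. The $Y_i'$ generate a finite probability space, and (3.3) has the form (1.2) with the polyhedral cost
$$H(x,Y)=\inf\big\{c_\theta+\|x-x_\theta\|_1\ :\ Y'_\theta=Y\big\}.$$
Hence $\mathcal B'\in\mathfrak L$.

By (3.1), each term in the minimum (3.3) is at least
$$\mathcal B(R)(x_\theta)+\|x-x_\theta\|_1-\delta(\mathcal B)-\varepsilon\ \ge\ \mathcal B(R)(x)-\delta(\mathcal B)-\varepsilon .$$
For an upper bound we may assume that $R\in\Gamma_n^0$. Concentrating $\theta$ on an index $i$ that satisfies (3.2) gives
$$\mathcal B'(R)(x)\le c_i+\mathbb E[S_i(Y_i)]+3\varepsilon=\mathcal B(S_i)(x_i)+3\varepsilon\le\mathcal B(R)(x)+5\varepsilon .$$
The LBO $\mathcal B'+\delta(\mathcal B)/2$ is thus within $\delta(\mathcal B)/2+5\varepsilon$ of $\mathcal B$. This proves the formula and the equivalence of (i) and (ii).

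By Lemma 2.2, (iii) implies (ii). Finally, assume (ii). Apply Lemma 3.1 to a countable dense family in $\mathbb X_m\times\Gamma_n^0$, and define $\mathcal B'$ and $H$ as above, without rounding and with an infimum over finitely supported $\theta$. The $c_i$ are bounded, so the convex function $H$ is bounded below. The two estimates above now hold for every $\varepsilon>0$. Hence $\mathcal B=\mathcal B'\in\mathfrak C$. ∎

*Remark 3.3.* By Lemma 2.2, $d(\mathcal B^\ddagger,\mathfrak L)=d(\mathcal B,\mathfrak L)$, and $\mathfrak C$ is stable under duality. Since operators are nonexpansive, any recursion $V_t=\mathcal B_t(V_{t+1})$ of finite horizon can be replaced by a recursion of LBOs with an error of at most $\frac12\sum_t\delta(\mathcal B_t)+\varepsilon$, uniformly in the initial state and the final cost.

*Example 3.4.* Let $m=n=1$ and $\mathcal B(R)(x)=\frac{1+x}2R(1)+\frac{1-x}2R(-1)$. This is a Bellman operator. Take equal weights, $R(y)=|y|$, and $S_\pm(y)=|y\mp1|$. Then $\Delta_p(R,S)\le0$, whereas $\mathcal B(R)(0)=1$ and $\mathcal B(S_\pm)(\pm1)=0$. Thus $\delta_{2,1}(\mathcal B)\ge1$. Since $0\le\mathcal B(R)-R\le1$ for every $R$, we get $d(\mathcal B,\mathfrak L)=1/2$. By Proposition 4.1 below, $\mathcal B^\ddagger$ is not a Bellman operator.

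## 4. Bellman operators with a Bellman dual

In subsection 4.1 we characterize these operators in any dimension. In subsection 4.2 we identify them with $\mathfrak C$ when $n=1$. Subsection 4.3 deals with dual SDDP.

### 4.1. A coupling criterion

For an operator $\mathcal B$ and a law $\mu$ on $\mathbb X_n$, define the finite quantity
$$c_{\mathcal B}(x,\mu)=\sup_{R\in\Gamma_n}\ \mathcal B(R)(x)-\int R\,d\mu .$$
It is the lowest price at which the transition $\mu$ can be offered in state $x$ without changing $\mathcal B$. We call $\mu$ a *supporting law* of $\mathcal B$ at $(x,S)$ if
$$\mathcal B(R)(x)-\mathcal B(S)(x)\le\int(R-S)\,d\mu\qquad\forall R\in\Gamma_n, \tag{4.1}$$
or equivalently if $\mathcal B(S)(x)=c_{\mathcal B}(x,\mu)+\int S\,d\mu$. The next proposition is the counterpart on $\Gamma_n$ of [10, Theorem 2.2].

**Proposition 4.1.** *For an operator $\mathcal B$, the following are equivalent:* (i) *$\mathcal B\in\mathfrak M$;* (ii) *$R\mapsto\mathcal B(R)(x)$ is concave for every $x$;* (iii) *$\delta_{1,2}(\mathcal B)=0$;* (iv) *$\delta_{1,\infty}(\mathcal B)=0$;* (v) *$\mathcal B$ has a supporting law at every $(x,S)$.*

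*Proof.* An infimum of affine functions is concave, so (i) implies (ii). If $|I|=1$, then $\sum_jw_jR_j\le S+\Delta_p(R,S)$. Concavity and monotonicity then give $\sum_jw_j\mathcal B(R_j)\le\mathcal B(S)+\Delta_p(R,S)$, so (ii) implies (iv). Clearly (iv) implies (iii), and (iii) implies (ii) by taking $S=w_1R_1+w_2R_2$. Lemma 3.1 with a single pair shows that (iv) implies (v). Under (v), we have $\mathcal B(R)(x)=\min_\mu c_{\mathcal B}(x,\mu)+\int R\,d\mu$, which gives (i). ∎

By Lemma 2.2, $\mathcal B$ and $\mathcal B^\ddagger$ are therefore both Bellman operators exactly when $\delta_{1,2}(\mathcal B)=\delta_{2,1}(\mathcal B)=0$. To interpret the second condition, we use the following lemma, proved in Appendix A.

**Lemma 4.2.** *Let $\mathcal B$ be an operator, $(x_i,\mu_i)$ a finite family of states and laws, and $\theta$ a probability vector. For every $R\in\Gamma_n$,*
$$\mathcal B(R)(x_\theta)\le\sum_i\theta_i\,c_{\mathcal B}(x_i,\mu_i)+\max_{Y_i\sim\mu_i}\mathbb E\big[R(Y_\theta)\big]+\delta_{\infty,1}(\mathcal B),$$
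*where the maximum is over all couplings of the $\mu_i$.*

**Theorem 4.3.** *Let $\mathcal B\in\mathfrak M$. Then $\mathcal B^\ddagger\in\mathfrak M$ if and only if, for all $(x_1,\mu_1)$ and $(x_2,\mu_2)$, some coupling $(Y_1,Y_2)$ of $\mu_1$ and $\mu_2$ satisfies*
$$c_{\mathcal B}\Big(\frac{x_1+x_2}2,\ \operatorname{law}\frac{Y_1+Y_2}2\Big)\le\frac{c_{\mathcal B}(x_1,\mu_1)+c_{\mathcal B}(x_2,\mu_2)}2 . \tag{4.2}$$

*Proof.* Let $\theta=(\frac12,\frac12)$. Assume that $\mathcal B^\ddagger\in\mathfrak M$, so that $\delta_{\infty,1}(\mathcal B)=0$. The function
$$\Phi(R,\pi)=\mathcal B(R)(x_\theta)-\int R(y_\theta)\,d\pi$$
is concave and continuous in $R$. It is affine and continuous in $\pi$ on the weakly compact convex set of couplings. The minimax theorem [18] gives $\min_\pi\sup_R\Phi=\sup_R\min_\pi\Phi$. By Lemma 4.2, the latter is at most the right-hand side of (4.2), as required.

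Conversely, assume (4.2), and let $p$ be the pattern with $|I|=2$, $|J|=1$, and equal weights. Given $R,S_1,S_2$ and $x_1,x_2$, take supporting laws $\mu_i$ at $(x_i,S_i)$, coupled as in (4.2). Then
$$\mathcal B(R)(x_\theta)\le\tfrac12\sum_ic_{\mathcal B}(x_i,\mu_i)+\mathbb E[R(Y_\theta)]\le\tfrac12\sum_i\mathcal B(S_i)(x_i)+\Delta_p(R,S).$$
So $\mathcal B$ does not increase $\Delta_p$. By Lemma 2.2, $\mathcal B^\ddagger$ does not increase $\Delta_{p^\top}$, and it is thus midpoint concave. Being continuous, it is concave, and Proposition 4.1 applies. ∎

*Remark 4.4.* Consider an operator of the form $\mathcal B(R)(x)=\int R\,d\mu_x$. Then $\mu_x$ is always a supporting law, and $c_{\mathcal B}(x,\mu)\le0$ means that $\mu$ dominates $\mu_x$ in the convex order. By the proof above, $\mathcal B^\ddagger\in\mathfrak M$ exactly when any $\mu_{x_1}$ and $\mu_{x_2}$ can be coupled so that the midpoint dominates $\mu_{(x_1+x_2)/2}$ in that order. For scalar laws, this is the stochastic linearity in midpoint of [8].

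### 4.2. The converse for a scalar next state

**Theorem 4.5.** *Let $n=1$ and let $m$ be arbitrary. Every operator satisfies $\delta(\mathcal B)\le\delta_{1,\infty}(\mathcal B)+\delta_{\infty,1}(\mathcal B)$, and*
$$d(\mathcal B,\mathfrak L)\le d(\mathcal B,\mathfrak M)+d(\mathcal B^\ddagger,\mathfrak M). \tag{4.3}$$
*In particular, $\mathcal B$ and $\mathcal B^\ddagger$ are both Bellman operators if and only if $\mathcal B$ is a uniform limit of LBOs. In that case, (1.2) holds on $(0,1)$ with Lebesgue measure, with $H(x,Y)=c_{\mathcal B}(x,\operatorname{law}Y)$ for nondecreasing $Y$ and $H(x,Y)=+\infty$ otherwise.*

*Proof.* We use a classical fact [7]: among all couplings of given compactly supported laws on $\mathbb R$, the expectation of a convex function of the sum is largest for the quantile functions, viewed as random variables on $(0,1)$. If $Y_i$ is the quantile function of $\mu_i$, Lemma 4.2 therefore gives
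$$\mathcal B(R)(x_\theta)\le\sum_i\theta_i\,c_{\mathcal B}(x_i,\mu_i)+\mathbb E[R(Y_\theta)]+\delta_{\infty,1}(\mathcal B), \tag{4.4}$$
with the same coupling for all $\theta$ and $R$.

Fix a pattern $p$, families $R$ and $S$, and states $(x_i)$. Lemma 3.1, applied to each pair $(x_i,S_i)$ separately, provides laws $\mu_i$ such that
$$c_{\mathcal B}(x_i,\mu_i)+\int S_i\,d\mu_i\le\mathcal B(S_i)(x_i)+\delta_{1,\infty}(\mathcal B).$$
Apply (4.4) to each $(\theta^j,R_j)$, average with weights $w_j$, and use (2.1) inside the expectation. We obtain
$$\begin{aligned}\sum_jw_j\mathcal B(R_j)(x_{\theta^j})&\le\sum_iv_i\Big(c_{\mathcal B}(x_i,\mu_i)+\mathbb E[S_i(Y_i)]\Big)+\Delta_p(R,S)+\delta_{\infty,1}(\mathcal B)\\&\le\sum_iv_i\mathcal B(S_i)(x_i)+\Delta_p(R,S)+\delta_{1,\infty}(\mathcal B)+\delta_{\infty,1}(\mathcal B).\end{aligned}$$
This proves the first inequality.

Lemma 2.2 and Proposition 4.1 give $\delta_{1,\infty}(\mathcal B)\le2d(\mathcal B,\mathfrak M)$ and $\delta_{\infty,1}(\mathcal B)\le2d(\mathcal B^\ddagger,\mathfrak M)$. Hence (4.3) follows from Theorem 3.2. It yields one direction of the equivalence, and the other holds because $\mathfrak C\subset\mathfrak M$ is stable under duality.

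Finally, suppose that both defects vanish. Taking the supremum over $R$ in (4.4) shows that $H$ is convex. The existence of supporting laws shows that $H$ represents $\mathcal B$. ∎

For the scalar laws of Remark 4.4, stochastic linearity in midpoint is thus necessary and sufficient for a convex reformulation (1.2).

### 4.3. Dual SDDP

Let $V_T\in\Gamma_n$ and $V_t=\mathcal B_t(V_{t+1})$, with operators $\mathcal B_t:\Gamma_n\to\Gamma_n$, and set $F_t=V_t^\star$. A forward pass uses a law that bounds the error at time $t$ by the expected error at time $t+1$, without knowledge of the true function. This requirement is (4.1). By Proposition 4.1, the dual recursion provides such laws at all trial points and approximations exactly when every $\mathcal B_t^\ddagger$ belongs to $\mathfrak M$. The algorithm of [14], with cuts computed in the forward pass, then reads as follows.

**Algorithm 4.1** Dual SDDP with supporting laws.

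Start from constants $\underline F_t^0\le F_t$ for $t<T$, and keep $\underline F_T^k=F_T$. At iteration $k$, choose $\lambda_0^k$ maximizing $\langle\lambda,x_0\rangle-\underline F_0^k(\lambda)$ over $\mathbb X_n$. Then, for $t=0,\dots,T-1$:

1. Draw $\lambda_{t+1}^k$ from a supporting law of $\mathcal B_t^\ddagger$ at $(\lambda_t^k,\underline F_{t+1}^k)$.
2. Take an affine minorant of $\mathcal B_t^\ddagger(\underline F_{t+1}^k)$ that is exact at $\lambda_t^k$ and has slope in $\mathbb X_n$. Let $\underline F_t^{k+1}$ be its maximum with $\underline F_t^k$.

**Proposition 4.6.** *Assume that $\mathcal B_t^\ddagger\in\mathfrak M$ for all $t$ and that the selections in Algorithm 4.1 are measurable. Then the numbers $[\underline F_0^k]^\star(x_0)$ are nonincreasing upper bounds on $V_0(x_0)$, and they converge to it almost surely.*

The proof follows the usual analysis of trajectory-following methods (see [9]) and is given in Appendix B. The next section shows that this proposition covers operators with no representation (1.2).

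## 5. Failure of the converse in higher dimension

On the line, one coupling is best for all averages at once. In the plane, the couplings required by (4.2) for different pairs of states may be incompatible.

**Theorem 5.1.** *Let $n\ge2$ and $N\ge2$.*

1. *For every $m\ge0$, some operator $\mathcal B:\Gamma_n\to\Gamma_m$ satisfies $\delta_{N,N}(\mathcal B)=0$ and $d(\mathcal B,\mathfrak L)>0$. For $m=n=2$, it can be taken to describe an uncontrolled chain with two equally likely transitions from each state.*
2. *For some $m$ depending on $n$ and $N$, some operator $\mathcal B:\Gamma_n\to\Gamma_m$ satisfies $\delta_{N,N}(\mathcal B)=0$ and $d(\mathcal B,\mathfrak L)\ge\lfloor n/2\rfloor/20$.*

*In both cases, $\mathcal B$ and $\mathcal B^\ddagger$ are Bellman operators.*

The last assertion follows from Proposition 4.1 and Lemma 2.2. The bound in item 2 does not depend on $N$. It is optimal up to a constant factor, since $d(\mathcal B,\mathfrak L)\le n$ always holds by Remark 2.3.

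### 5.1. Two lemmas

**Lemma 5.2.** *Let $\mathcal A(R)(x)=g(x)+\int R\,d\mu_x$, where $g:\mathbb X_m\to\mathbb R$ and the $\mu_x$ are laws on $\mathbb X_n$. Let $N\ge2$. Assume that, for every set of at most $2N$ states, there are $\mathbb X_n$-valued random variables $(Z(x))_{x\in\mathbb X_m}$ on a finite probability space such that $Z(x)\sim\mu_x$ at those states and*
$$g+\mathbb E\langle\zeta,Z(\cdot)\rangle\in\Gamma_m\quad\text{for every $\mathbb X_n$-valued random variable }\zeta. \tag{5.1}$$
*Then $\mathcal A$ is an operator and $\delta_{N,N}(\mathcal A)=0$.*

*Proof.* Given such a $Z$, set
$$\widetilde{\mathcal A}(R)=g+\mathbb E[R(Z(\cdot))]=\max_\zeta\ g+\mathbb E\big[\langle\zeta,Z(\cdot)\rangle-R^\star(\zeta)\big].$$
This function belongs to $\Gamma_m$ by (5.1). Similarly,
$$H(x,Y)=g(x)+\mathbb E\|Z(x)-Y\|_1=\max_\zeta\ g(x)+\mathbb E\langle\zeta,Z(x)-Y\rangle$$
is jointly convex. Since $R$ is 1-Lipschitz, $H(x,Y)+\mathbb E[R(Y)]$ is minimal at $Y=Z(x)$. Hence $\widetilde{\mathcal A}\in\mathfrak C$ and $\delta(\widetilde{\mathcal A})=0$.

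For every $R$, the functions $\mathcal A(R)$ and $\widetilde{\mathcal A}(R)$ agree at the chosen states. Membership in $\Gamma_m$ is tested on three states at a time. For $|I|,|J|\le N$, each value of the expression maximized in $\Delta_p(\mathcal AR,\mathcal AS)$ involves at most $2N$ states. Both properties therefore pass to $\mathcal A$. ∎

**Lemma 5.3.** *Suppose that each $R_j\in\Gamma_2$ is 1-Lipschitz for $|\cdot|$, and that $S_i=\operatorname{dist}(\cdot,\sigma_i)$ for segments $\sigma_i\subset\mathbb X_2$. Then the maximum in (2.1) is attained with each $y_i$ at an endpoint of $\sigma_i$.*

*Proof.* Projecting each $y_i$ onto $\sigma_i$ decreases the first sum in (2.1) by at most $\sum_iv_iS_i(y_i)$, and makes the second sum vanish. The first sum is convex, so its maximum over $\prod_i\sigma_i$ is attained at a vertex. ∎

### 5.2. A noise that turns by half a revolution

We prove item 1 of Theorem 5.1. As the state goes once around the origin, the direction of the noise will turn by $\pi$. This is the familiar obstruction of the complex square root, which also arises for Dirichlet energies of measure-valued maps [13].

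*Construction.* Let $M=2N+1$ and, for $i\in\mathbb Z$, set
$$e_i=\Big(\cos\frac{2\pi i}M,\ \sin\frac{2\pi i}M\Big),\qquad u_i=\Big(\cos\frac{\pi i}M,\ \sin\frac{\pi i}M\Big).$$
Thus $e_{i+M}=e_i$ and $u_{i+M}=-u_i$. Let $C_i$ be the cone spanned by $e_i$ and $e_{i+1}$. For $x=se_i+te_{i+1}\in C_i$, put
$$\gamma(x)=s+t,\qquad z(x)=\pm(su_i+tu_{i+1}).$$
The vector $z(x)$ is well defined up to sign. For $0\le k<M$, let $z^k$ be the continuous map that is linear on each cone and satisfies $z^k(e_i)=u_i$ for $k<i\le k+M$. Then $z^k=\pm z$ outside the interior of $C_k$.

Let $\ell$ be a common Euclidean Lipschitz constant of $\gamma$ and the $z^k$, and set
$$\alpha=\frac3{1-\cos(2\pi/M)},\qquad\eta=\frac1{8(\alpha+1)\ell}.$$
For $x\in\mathbb X_2$, the points $x/2\pm\eta z^k(x)$ belong to $\mathbb X_2$. Define
$$\mathcal A(R)(x)=\alpha\eta\,\gamma(x)+\frac12\sum_\pm R\Big(\frac x2\pm\eta z(x)\Big),\qquad\varphi(R)=\min_{x\in\mathbb X_2}\mathcal A(R)(x).$$

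*The defects of order $(N,N)$ vanish.* Let $f$ be continuous and linear on each cone. Since $e_{i-1}+e_{i+1}=2\cos(2\pi/M)e_i$, the function $f$ is convex across the ray through $e_i$ when
$$f(e_{i-1})+f(e_{i+1})-2\cos(2\pi/M)f(e_i)\ge0 .$$
If this holds for all $i$, then $f$ is convex on segments avoiding the origin, and hence everywhere by continuity. For $f=\alpha\gamma+\langle q,z^k\rangle$ with $q\in\mathbb X_2$, the left-hand side is at least $6-4\sqrt2>0$.

Any $2N$ states avoid the interior of some $C_k$, because $M>2N$. Take $Z(x)=x/2+\epsilon\eta z^k(x)$, where $\epsilon$ is a fair random sign. The function in (5.1) is then
$$x\mapsto\tfrac12\langle\mathbb E\zeta,x\rangle+\eta\big(\alpha\gamma(x)+\langle\mathbb E[\epsilon\zeta],z^k(x)\rangle\big).$$
It is convex, with Lipschitz constant at most $1/2+\sqrt2/8<1$ for $\|\cdot\|_1$. By Lemma 5.2, $\mathcal A$ is an operator and $\delta_{N,N}(\mathcal A)=0$.

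Choosing $x_i$ to minimize $\mathcal A(S_i)$ shows that $\Delta_p(\varphi R,\varphi S)\le\Delta_p(\mathcal AR,\mathcal AS)$. Therefore
$$\delta_{a,b}(\varphi)\le\delta_{a,b}(\mathcal A)\qquad\text{for all }a,b. \tag{5.2}$$

*A violated inequality.* Take $I=J=\mathbb Z/M\mathbb Z$ and $p_{jj}=p_{j+1,j}=1/(2M)$. Put $\beta=\pi/(2M)$, $\bar e_j=(e_j+e_{j+1})/2$, and $\bar u_j=(u_j+u_{j+1})/2$. Then $|\bar u_j|=\cos\beta$, while $(u_j-u_{j+1})/2$ is orthogonal to $\bar u_j$ and has norm $\sin\beta$. Consider the segments
$$\sigma_i=\tfrac12e_i+\eta[-u_i,u_i],\qquad\tau_j=\tfrac12\bar e_j+\eta[-\bar u_j,\bar u_j],$$
and the functions
$$S_i=\operatorname{dist}(\cdot,\sigma_i),\qquad R_j(y)=\frac{|\langle y-\bar e_j/2,\bar u_j\rangle|}{2\cos\beta}+\frac12\operatorname{dist}(y,\tau_j).$$
They are convex, 1-Lipschitz for $|\cdot|$, and $M$-periodic in the index.

First, $\varphi(S_i)\le\mathcal A(S_i)(e_i)=\alpha\eta$.

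Next, let $x=\bar e_j+h\in\mathbb X_2$. Using a map $z^k$ that agrees with $\pm z$ at both $x$ and $\bar e_j$, we get
$$\mathcal A(R_j)(x)\ge\alpha\eta-\frac{|h|}8+\frac12\sum_\pm R_j\Big(\frac{\bar e_j+h}2\pm\eta\bar u_j\Big).$$
The first term of $R_j$ contributes at least $\frac\eta2\cos\beta$ to this average. For a sign such that $\pm\langle h,\bar u_j\rangle\ge0$, the distance to $\tau_j$ equals $|h|/2$, so the second term contributes at least $|h|/8$. Thus $\varphi(R_j)\ge\alpha\eta+\frac\eta2\cos\beta$, and
$$\Delta_p(\varphi R,\varphi S)\ge\tfrac\eta2\cos\beta .$$

Finally, by Lemma 5.3, $\Delta_p(R,S)$ is attained at points $y_i=e_i/2+s_i\eta u_i$ with $s_i=\pm1$, $0\le i\le M$. The identity $y_M=y_0$ forces $s_M=-s_0$. The value of $R_j$ at $(y_j+y_{j+1})/2$ is $\frac\eta2\cos\beta$ if $s_j=s_{j+1}$, and $\frac\eta2\sin\beta$ otherwise. At least one sign change occurs, so
$$\delta(\varphi)\ge\Delta_p(\varphi R,\varphi S)-\Delta_p(R,S)\ge\frac{\eta(\cos\beta-\sin\beta)}{2M}>0 .$$

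By (5.2) and Theorem 3.2, $\mathcal A$ is the required chain for $m=n=2$. In general, let $\mathcal B(R)$ be the constant function $\varphi(R(\cdot,0,\dots,0))$. Restriction to a coordinate plane does not increase gaps, so $\delta_{N,N}(\mathcal B)=0$. The same test functions, applied to the first two coordinates, give $\delta(\mathcal B)>0$. ∎

### 5.3. A distance independent of the order

We prove item 2 of Theorem 5.1. In the previous example, only one of the $M$ couplings had to fail. We now replace the cycle by a graph in which a quarter of them must fail.

*The graph.* By [16], there are 18-regular graphs of arbitrarily large girth whose adjacency eigenvalues, apart from a simple eigenvalue 18, have modulus at most $2\sqrt{17}<9$. Take one of girth greater than $2N$, and let $G$ be its tensor product with a triangle. Denote by $I$ and $J$ the sets of vertices and edges of $G$. This regular graph has three properties.

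- It is 3-colorable, by projection onto the triangle.
- Any $2N$ edges form a bipartite graph. Indeed, an odd cycle projects onto an odd closed walk of the same length in the first factor.
- Every cut contains at most $3/4$ of the edges. Indeed, the eigenvalues of the normalized adjacency matrix $W$ are products of those of the factors, so they are at least $-1/2$. A sign vector $s$ cuts the fraction $(1-s^\top Ws/|I|)/2\le3/4$.

Assign to the three colors three unit vectors of the plane at mutual angles $2\pi/3$, and let $u_i$ be the vector of vertex $i$.

*Construction for $n=2$.* For $\xi\in[0,1]^I$, set
$$\psi_i(\xi)=\Big(\xi_i-\min_{j\in J}\sum_{i'\notin j}\xi_{i'}\Big)^+,\qquad g=\sum_i\psi_i .$$
Each $\psi_i$ is convex and Lipschitz, with values in $[0,1]$. If $\xi$ is supported on an edge, then $\psi_i(\xi)=\xi_i$. If the edge $j=\{i,i'\}$ attains the minimum, then $\psi(\xi)$ vanishes outside $j$. Hence
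$$z(\xi)=\pm\tfrac12\big(\psi_i(\xi)u_i-\psi_{i'}(\xi)u_{i'}\big)$$
is well defined up to sign. For $s\in\{\pm1\}^I$, the map $z^s=\frac12\sum_is_i\psi_iu_i$ takes values in $\mathbb X_2$. For $q\in\mathbb X_2$, the function
$$g+\langle q,z^s\rangle=\sum_i\big(1+\tfrac12s_i\langle q,u_i\rangle\big)\psi_i \tag{5.3}$$
is convex, because its coefficients are positive.

Let $m=b|I|$, split the coordinates of $x\in\mathbb X_m$ into $|I|$ blocks of size $b$, and let $\xi_i(x)$ be the mean of $(1+x_l)/2$ over block $i$. The map $x\mapsto\xi(x)$ is affine and onto $[0,1]^I$. For $b$ large enough, all the functions (5.3), composed with this map, belong to $\Gamma_m$. Define
$$\mathcal B(R)(x)=g(\xi(x))+\frac12\sum_\pm R\big(\pm z(\xi(x))\big).$$
Given $2N$ states, choose a minimizing edge for each, and let $s$ be a proper 2-coloring of the graph formed by these edges. Then $z^s=\pm z$ at these states. Lemma 5.2, with $Z(x)=\epsilon z^s(\xi(x))$, shows that $\mathcal B$ is an operator and $\delta_{N,N}(\mathcal B)=0$.

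*A violated inequality.* Let $p_{ij}=1/(2|J|)$ if $i\in j$, and $p_{ij}=0$ otherwise. For a vertex $i$ and an edge $j=\{i,i'\}$, set
$$S_i=\operatorname{dist}\big(\cdot,[-u_i/2,u_i/2]\big),\qquad R_j(y)=|\langle y,u_i-u_{i'}\rangle|/\sqrt3 .$$
Choose $x_i$ such that $\xi(x_i)$ is the $i$th basis vector. Then $\mathcal B(S_i)(x_i)=1$ and $\mathcal B(R_j)(x_{\theta^j})=1+\sqrt3/4$. Hence $\Delta_p(\mathcal BR,\mathcal BS)\ge\sqrt3/4$.

By Lemma 5.3, $\Delta_p(R,S)$ is attained at points $y_i=s_iu_i/2$ with $s_i=\pm1$. There, $R_j(y_{\theta^j})$ equals $\sqrt3/4$ if $s$ cuts the edge $j$, and $0$ otherwise. Thus $\Delta_p(R,S)\le3\sqrt3/16$, and $\delta(\mathcal B)\ge\sqrt3/16$.

*General $n$.* Take $r=\lfloor n/2\rfloor$ copies of this chain on disjoint groups of coordinates, with independent signs and added costs. If $n$ is odd, set the last coordinate of the next state to zero. Lemma 5.2 still applies, with one coloring $s$ per copy, because the function in (5.1) is a sum of functions (5.3) of separate groups of coordinates. Summing the test functions over the copies multiplies both gaps by $r$. By Theorem 3.2, $d(\mathcal B,\mathfrak L)\ge r\sqrt3/32\ge r/20$. ∎

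## 6. Conclusion

For operators on convex 1-Lipschitz functions on boxes, we have compared two properties of a Bellman operator: having a Bellman dual, and being a limit of linear stochastic programs. The first requires couplings of two decisions at a time. The second requires one coupling for all decisions, and the defect measures its failure exactly. The two properties coincide if and only if the next state is scalar, and the first is enough for dual SDDP to converge.

Several questions remain open. We have not sought small approximating LBOs, nor estimated the cost of computing supporting laws. It would also be useful to know which of the operators in section 5 become convex after a nonlinear change or an enlargement of the state.

## Appendix A. Proofs related to defects

*Proof of Lemma 2.2.* For item 1, taking $|I|=|J|=1$ and $R=S$ shows that defects are nonnegative. Replacing $\mathcal B$ by $\mathcal B'$ changes each of the two sums in $\Delta_p(\mathcal BR,\mathcal BS)$ by at most $d(\mathcal B,\mathcal B')$.

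For item 2, writing $R_j=R_j^{\star\star}$ gives
$$\Delta_p(R,S)=\max_{y\in\mathbb X_n^I,\ \lambda\in\mathbb X_n^J}\ \sum_{i,j}p_{ij}\langle\lambda_j,y_i\rangle-\sum_jw_jR_j^\star(\lambda_j)-\sum_iv_iS_i(y_i).$$
Maximizing first over $y$ gives $\Delta_{p^\top}(S^\star,R^\star)$. The same identity yields $\Delta_p(\mathcal BR,\mathcal BS)=\Delta_{p^\top}(\mathcal B^\ddagger S^\star,\mathcal B^\ddagger R^\star)$. The claim follows because conjugacy is a bijection.

For item 3, we argue as in [2, 5]. Fix states $x_i$, and let $Y_i$ be $\varepsilon$-optimal in (1.2) for $\mathcal B(S_i)(x_i)$. Use the decision $Y_{\theta^j}$ in state $x_{\theta^j}$. Convexity of $H$ and (2.1) give
$$\begin{aligned}\sum_jw_j\mathcal B(R_j)(x_{\theta^j})&\le\sum_iv_iH(x_i,Y_i)+\mathbb E\Big[\sum_jw_jR_j(Y_{\theta^j})\Big]\\&\le\sum_iv_i\mathcal B(S_i)(x_i)+\Delta_p(R,S)+\varepsilon .\end{aligned}$$
Let $\varepsilon\to0$. ∎

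*Proof of Lemma 4.2.* We may assume that all $\theta_i$ are positive. We use Kantorovich duality with several marginals [12]: for a continuous $f$ on a finite product of compact metric spaces, the maximum of $\int f\,d\pi$ over couplings equals the infimum of $\sum_i\int f_i\,d\mu_i$ over continuous $f_i$ such that $f(y)\le\sum_if_i(y_i)$. Given $\varepsilon>0$, we thus find continuous functions $S_i$ with
$$R(y_\theta)\le\sum_i\theta_iS_i(y_i),\qquad\sum_i\theta_i\int S_i\,d\mu_i\le\max_{Y_i\sim\mu_i}\mathbb E[R(Y_\theta)]+\varepsilon .$$
For each $i$ in turn, replace $S_i$ by
$$y_i\mapsto\theta_i^{-1}\max_{(y_l)_{l\ne i}}\Big(R(y_\theta)-\sum_{l\ne i}\theta_lS_l(y_l)\Big).$$
This does not increase $S_i$, and it preserves both inequalities. The new function is a maximum of convex 1-Lipschitz functions of $y_i$, so it belongs to $\Gamma_n$. Therefore
$$\mathcal B(R)(x_\theta)-\delta_{\infty,1}(\mathcal B)\le\sum_i\theta_i\mathcal B(S_i)(x_i)\le\sum_i\theta_i\Big(c_{\mathcal B}(x_i,\mu_i)+\int S_i\,d\mu_i\Big).$$
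Let $\varepsilon\to0$. ∎

## Appendix B. Proof related to dual SDDP

*Proof of Proposition 4.6.* By induction and monotonicity, $\underline F_t^k\in\Gamma_n$ and $\underline F_t^k\le\underline F_t^{k+1}\le F_t$. Hence the numbers $[\underline F_0^k]^\star(x_0)$ are nonincreasing upper bounds on $V_0(x_0)$.

Along every realization, the sequence $(\underline F_t^k)_k$ is monotone, bounded, and equi-Lipschitz, so it converges uniformly. Thus $r_t^k=\|\underline F_t^{k+1}-\underline F_t^k\|_\infty$ tends to zero, and $\mathbb E[r_t^k]\to0$ by dominated convergence.

Let $D_t^k=(F_t-\underline F_t^k)(\lambda_t^k)$. Since the new cut is exact at $\lambda_t^k$,
$$D_t^k\le\mathcal B_t^\ddagger(F_{t+1})(\lambda_t^k)-\mathcal B_t^\ddagger(\underline F_{t+1}^k)(\lambda_t^k)+r_t^k .$$
By (4.1), $\mathbb E[D_t^k]\le\mathbb E[D_{t+1}^k]+\mathbb E[r_t^k]$. As $D_T^k=0$, we obtain $\mathbb E[D_0^k]\to0$. The choice of $\lambda_0^k$ gives $0\le[\underline F_0^k]^\star(x_0)-V_0(x_0)\le D_0^k$. The bounds therefore converge in mean and, being monotone, almost surely. ∎
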